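# Pooling Possible Worlds: Estimating Subadditive Aggregates over Independent Probabilistic Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probabilistic data stream describes a distribution over exponentially many ordinary streams, its *possible worlds*. The general method for estimating the expectation of an aggregate is to run an ordinary algorithm on sampled worlds. Its cost grows with the ratio of the variance to the squared mean, so it fails when unlikely worlds carry much of the expectation. Joins readily produce such worlds, because they multiply probabilities.

We remove the dependence on the variance for every nonnegative aggregate of $k$ mutually independent streams that is monotone and subadditive in each stream. Suppose that each stream has at most $N$ tuples, each of marginal probability at least $\gamma$. Without knowing the aggregate, we replace each stream by $\tilde O(k^4\epsilon^{-2}\log(N/\gamma))$ ordinary streams. Evaluating the aggregate to relative error $\epsilon$ on all combinations of these gives its expectation to relative error $2\epsilon$, with high probability. The replacement takes one pass for tuple-independent, block-independent and Markovian streams. For $k=1$, the number of evaluations is nearly optimal among non-adaptive black-box methods. The result also holds for seminorms of signed sums over joins, when tuples are independent and their probabilities lie in $[\gamma,1-\gamma]\cup\{1\}$.

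**Keywords:** Data Streams, Uncertain Data, Monte Carlo Estimation.

## 1. INTRODUCTION

Record linkage, information extraction and sensing all produce tuples that are correct only with some probability. An aggregate over such data is a random variable, and the first thing to ask for is its expectation. Many efficient algorithms already exist for aggregates over certain data. One would like to carry them over to uncertain data by a single transformation.

Cormode and Garofalakis [7] proposed such a transformation. Their universal estimator samples possible worlds and gives each to an ordinary streaming algorithm. For an aggregate $\phi$, it needs $O(\epsilon^{-2}\mathsf{Var}[\phi]/\mathsf{E}^2[\phi])$ worlds to reach relative error $\epsilon$. This ratio can be very large. If the expectation comes from one join result made of $k$ tuples of probability $\gamma$, then about $\gamma^{-k}$ worlds are drawn before that result is seen.

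We show that a triangle inequality is enough to overcome this. Our estimator evaluates the aggregate on *pools* of many independent worlds. A pool of a billion worlds is still an ordinary stream of at most $N$ tuples, and it can be generated directly. A rare, valuable world is visible in a pool of the right size.

**Prior Work.** Relative-error algorithms for probabilistic streams were designed separately for the average, the number of distinct values $F_0$, and the frequency moments $F_2$ and $F_3$ [7, 14, 15]. Our starting point is a device in [7]. To obtain central moments of $F_0$, that paper uses derived streams with probabilities $1-(1-p)^2$ and $1-(1-p)^3$. These are pools of two and of three worlds.

For Boolean queries, relative error can be obtained from the list of all witnesses [16], or in polynomial time for self-join-free queries of bounded hypertree width [21]. The closest black-box results count the edges of a $k$-uniform hypergraph using emptiness tests. Dell, Lapinskas and Meeks [8] use $\epsilon^{-2}\log^{O(k)}N$ adaptive tests for fixed $k$. Addanki, McGregor and Musco [1] use roughly $\epsilon^{-5}\log^5N$ non-adaptive tests for $k=2$. These results concern a disjunction of witnesses. Our aggregates are real-valued and need not decompose into witnesses.

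We borrow several ideas. Pool sizes play the role of the sampling rates and precisions in [13, 2]. Treating one argument at a time follows work on sketching implicit tensors [4, 5, 18]. Telescoping over merged samples comes from multilevel Monte Carlo [9], and unions of sampled scenarios appear in stochastic optimization [10]. What we add is the general transformation, and a decoder that has nearly optimal cost and does not amplify errors in its input.

**Our Contributions.** Throughout, $\delta$ is the failure probability, and $\tilde O$ hides a fixed power of $\log(k\epsilon^{-1}\delta^{-1}\log(N/\gamma))$.

• **A Universal Estimator that is Independent of the Variance.** Take $k$ independent streams with marginal probabilities at least $\gamma$, and a nonnegative aggregate that is monotone and subadditive in each stream. We show that $W=\tilde O(k^4\epsilon^{-2}\log(N/\gamma))$ pools per stream, and $W^k$ evaluations of relative error $\epsilon$, give its expectation to relative error $2\epsilon$ (Theorem 5.1). The class includes nested SUM, MAX and COUNT DISTINCT queries over joins, provided that the two sides of each join read different probabilistic streams. Under the assumptions of Lemma 2.2(b), seminorms of signed sums are covered too.

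• **A Decoder that Does Not Amplify Errors.** For one stream, evaluations with relative error $\eta\le1/2$ yield the expectation with relative error $\eta$ plus an arbitrarily small term (Theorem 4.1). Errors therefore add across streams, which is why $W$ is polynomial in $k$.

• **Higher Moments for One Stream.** For a monotone subadditive aggregate of one tuple-independent stream, every fixed raw moment can be estimated from $O(\epsilon^{-2})$ runs of an ordinary algorithm. That algorithm must accept any arrival order, and the aggregate of a single tuple must be computable on arrival (Theorem 6.1).

• **Lower Bounds.** For $k=1$, $\gamma=N^{-2}$ and $N^{-1/8}\le\epsilon\le1/10$, our number of evaluations is optimal among non-adaptive methods, up to the hidden factors (Theorem 7.1). We also show that the black-box theorem fails for moments of order above one.

## 2. PROBABILISTIC STREAMS AND AGGREGATES

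A probabilistic stream lists at most $N$ tuples with values in $[M]$, and specifies a distribution on the subsets of its positions. We write $X\in\{0,1\}^N$ for the random subset. A possible world is a value of $X$ that has positive probability. Our one-pass algorithms apply to three models.

- In a *tuple-independent* stream, position $i$ is present independently with probability $p_i$ [7].
- In a *block-independent* stream, consecutive blocks of tuples each independently select at most one of their members [14].
- In a *Markovian* stream, each step lists the transition probabilities of a chain with $w$ states. Each transition carries a tuple, and the world is the set of transitions taken (compare [19]).

As in [7], arithmetic is exact. We count drawing a binomial variate as one step.

The input consists of $k$ mutually independent streams, interleaved in any way, with worlds $X_1,\dots,X_k$. We want to estimate
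$$\mu=\mathsf{E}[\phi(X_1,\dots,X_k)].$$

**Gauges.** We combine worlds three at a time by an operation $\pi$ on a set $\Omega\supseteq\{0,1\}^N$. In *union mode*, $\Omega=\{0,1\}^N$ and $\pi(a,b,c)=a\cup b\cup c$. In *signed mode*, $\Omega=\mathbb Z^N$ and $\pi(a,b,c)=a+b-c$. An element of $\Omega$ is an ordinary stream, with integer multiplicities in signed mode.

DEFINITION 2.1. *A function $\phi:\Omega\to[0,\infty)$ is a* gauge *if, for all $a,b,c$, each of the four numbers*
$$\phi(a),\quad\phi(b),\quad\phi(c),\quad\phi(\pi(a,b,c))$$
*is at most the sum of the other three. It has* range $R$ *if $\phi(x)\le R\,\mathsf{E}[\phi(X)]$ for every possible world $x$. A function on $\Omega^k$ is a gauge of range $R$ if it is one in each argument, for every setting of the other arguments in $\Omega$.*

We always take $R\ge3$. Our costs will be logarithmic in $R$.

LEMMA 2.2. *Each of the following is a gauge of range $1+N/\gamma$.*

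*(a) In union mode, any nonnegative $\phi$ that is monotone and subadditive in each argument, provided that every nonzero marginal $\Pr[i\in X]$ is at least $\gamma$. Correlations within a stream may be arbitrary.*

*(b) In signed mode, $\phi=\|\Lambda\|$, where $\Lambda$ is affine in each argument and maps into an abelian group with a symmetric, subadditive function $\|\cdot\|\ge0$. Here each stream must be block-independent, and every possible outcome of a block, including the empty one, must have probability at least $\gamma$.*

*Proof:* Fix all arguments but one, and let $m=\mathsf{E}[\phi(X)]$.

(a) Subadditivity bounds $\phi(a\cup b\cup c)$ by $\phi(a)+\phi(b)+\phi(c)$. Monotonicity bounds each of the other three numbers by $\phi(a\cup b\cup c)$. It also gives $\phi(\emptyset)\le m$, and $\gamma\phi(\{i\})\le m$ for every $i$ that can occur. Subadditivity now gives the range.

(b) We have $\Lambda(a+b-c)=\Lambda(a)+\Lambda(b)-\Lambda(c)$, which gives all four inequalities. Changing one block from outcome $o$ to outcome $o'$ changes $\Lambda$ by an element $d$ that does not depend on the other blocks. Hence
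$$\|d\|\le\mathsf{E}[\phi\mid o]+\mathsf{E}[\phi\mid o']\le m/\gamma.$$
Some possible world has value at most $m$, and at most $N$ block changes lead from it to any other. ∎

A tuple-independent stream satisfies the hypothesis of (b) when all $p_i\in[\gamma,1-\gamma]\cup\{1\}$. Examples of $\|\cdot\|$ include every norm, the number of nonzero entries, and matrix rank. Class (a) is closed under the usual positive query operators.

LEMMA 2.3. *Class (a) contains the nonnegative constants and the indicator of each position. It is closed under*

*1. forming $g(\phi_1,\dots,\phi_m)$, for any monotone subadditive $g:[0,\infty)^m\to[0,\infty)$; and*

*2. taking the product or the minimum of two functions that depend on disjoint sets of streams.*

*Proof:* Monotonicity is clear. For the first rule, write $\vec\phi=(\phi_1,\dots,\phi_m)$ and vary one argument. Then $g(\vec\phi(a\cup b))\le g(\vec\phi(a)+\vec\phi(b))\le g(\vec\phi(a))+g(\vec\phi(b))$. For the second, varying one argument leaves one of the two functions constant, and the first rule applies. ∎

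The second rule expresses joins. The first expresses union, projection, SUM, MAX, COUNT DISTINCT and top-$r$ sums. It also expresses the maximum matching size of an answer graph and the rank of a set of answer vectors. Self-joins and threshold conditions on counts are not covered in general.

EXAMPLE 2.4. *Consider the chain join of streams $\mathcal S_1(x_0,x_1),\dots,\mathcal S_k(x_{k-1},x_k)$, and let $J[x_0]$ count the results that begin with $x_0$. The size $\|J\|_\infty$ of the largest group is in class (a). The largest deviation $\|J-\mathsf{E}J\|_\infty$, whose expectation is an error bar for all groups at once, has the form in (b).*

## 3. WARM-UP: POOLS AND LADDERS

### 3.1 Generating Pools in One Pass

A *pool of level $0$* is a sampled world. A *pool of level $\ell$* is $\pi$ applied to three independent pools of level $\ell-1$, called its children. It thus has $3^\ell$ independent worlds as leaves. By induction, the value of a gauge on a pool is at most the sum of its values on the leaves.

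A *ladder* consists of independent pools $Y_0,\dots,Y_L$ of levels $0,\dots,L$, together with the children $Y_\ell^1,Y_\ell^2,Y_\ell^3$ of each $Y_\ell$ with $\ell\ge1$. A *list* consists of $n$ independent ladders, so it has $W=n(4L+1)$ members.

We generate each child directly and obtain its parent by applying $\pi$ position by position. The leaves are never built. In union mode, a level-$\ell$ pool of a tuple-independent stream contains position $i$ independently with probability $1-(1-p_i)^{3^\ell}$. For a block, a multinomial draw tells how many leaves select each member. For a Markovian stream, we keep the number of leaves in each of the $w$ states and advance these counts by multinomial draws. In signed mode, $(3^\ell+1)/2$ leaves are positive and $(3^\ell-1)/2$ are negative. We draw counts for the two groups and subtract.

### 3.2 A Telescoping Estimator

Let $k=1$. The children of $Y_\ell$ are distributed as $Y_{\ell-1}$, so
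$$\mu=3^{-L}\mathsf{E}[\phi(Y_L)]+\sum_{\ell=1}^L3^{-\ell}\,\mathsf{E}\Big[\sum_{c=1}^3\phi(Y_\ell^c)-\phi(Y_\ell)\Big].\tag{1}$$

For a gauge, the difference in brackets lies between zero and four times the *second largest* value of a child. The square of that value is at most the sum of the three pairwise products. By independence, this sum has expectation at most $3(3^{\ell-1}\mu)^2$. So each summand of (1) can be sampled with second moment $O(\mu^2)$, whatever the variance of $\phi(X)$. The same holds for the first term once $3^L\ge R$.

EXAMPLE 3.1. *In union mode, let $\phi$ indicate the presence of one tuple of probability $p$. The difference in (1) is nonzero only if at least two children contain the tuple. Most of the sum comes from the levels with $3^\ell\approx1/p$, where this has constant probability.*

This estimator has two weaknesses. Our bound on its variance grows with $L$. More seriously, its negative terms can magnify errors in the values of $\phi$. With several streams those values are themselves estimates, and the magnification compounds. We fix both problems by clipping.

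## 4. ESTIMATING A GAUGE OF ONE STREAM

### 4.1 The Clipped Estimator

For $0\le a\le b\le\infty$, write
$$[v]_a^b=\min(v,b)-\min(v,a).$$
This function of $v$ is nondecreasing and 1-Lipschitz, and it vanishes for $v\le a$. It satisfies $[v]_a^b+[v]_b^c=[v]_a^c$ and $3[v/3]_a^b=[v]_{3a}^{3b}$.

Fix an accuracy $0<\beta\le1/40$, and set
$$s=256/\beta,\qquad L=\lceil\log_3(64R/\beta^2)\rceil.$$
We observe an approximation $\psi$ of $\phi$ on the list. For a scale $z>0$, each ladder gives the terms
$$D_0=\Big[\frac{\psi(Y_0)}{z}\Big]_0^6,\qquad D_\ell=\sum_{c=1}^3\Big[\frac{\psi(Y_\ell^c)}{3^\ell z}\Big]_2^s-\Big[\frac{\psi(Y_\ell)}{3^\ell z}\Big]_6^s\quad(1\le\ell\le L).$$
Let $e(z)$ be $z$ times the average of $\sum_{\ell=0}^LD_\ell$ over the $n$ ladders. Figure 1 finds a suitable scale after the stream has ended.

> **procedure** Decode (the values of $\psi$ on a list)
> 1. $m:=$ the largest value; **if** $m\le0$ **then return** $0$
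> 2. $z:=$ the least number $2^i$, $i\in\mathbb Z$, that is at least $5m$
> 3. **repeat** $4L+4$ times: **if** $e(z)>z/10$ **then return** $e(z)$ **else** $z:=z/2$
> 4. **return** $0$

**Figure 1: Decoding a list.**

THEOREM 4.1. *Let $\phi$ be a gauge of range $R$ and mean $\mu$. Let $\psi$ be a function, fixed before the list is drawn, with $|\psi-\phi|\le\eta\phi$, where $0\le\eta\le1/2$. There is an absolute constant $C$ such that, if*
$$n\ge C\beta^{-2}\big(\log(1/\beta)+\eta^2/\beta\big)\log(L/\delta),$$
*then Decode returns a value within $(\eta+20\beta)\mu$ of $\mu$ with probability at least $1-\delta$.*

The estimator still has negative terms. The point of the clipping is that its *expectation* is monotone in $\psi$, up to a negligible term. We can therefore bound that expectation by comparison with the two gauges $(1\pm\eta)\phi$.

### 4.2 Analysis

We first show that large averages occur at few levels. The proof is the classical truncation argument for the law of large numbers (compare [20]).

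LEMMA 4.2. *Let $x\ge0$ be a random variable with $\mathsf{E}x\le1$. Let $U_\ell$ be the average of $3^\ell$ independent copies, and let $r_\ell(t)=\Pr[U_\ell>t]$. Then $\sum_{\ell\ge0}r_\ell(t)\le8/t$ for all $t\ge2$.*

*Proof:* Put $\lambda=3^\ell$, and discard the copies that exceed $\lambda t$. A union bound and Chebyshev's inequality give
$$r_\ell(t)\le\lambda\Pr[x>\lambda t]+\frac{4\,\mathsf{E}[x^2\mathbf 1\{x\le\lambda t\}]}{\lambda t^2}.$$
For $x>0$, summing over powers of three gives $\sum_{\lambda<x/t}\lambda\le3x/(2t)$ and $\sum_{\lambda\ge x/t}1/\lambda\le3t/(2x)$. The total is at most $(3/2+6)\,\mathsf{E}x/t$. ∎

For the next two lemmas, fix $z\ge2\mu$, and rescale $\phi$ and $\psi$ so that $z=1$. Apply Lemma 4.2 to $x=2\phi(X)$, which satisfies $\mathsf{E}x\le1$ and $x\le R$. Take $U_\ell$ to be the average of $2\phi$ over the leaves of $Y_\ell$.

Let $f$ be any function with $0\le f\le2\phi$. Then $f(Y_\ell)\le3^\ell U_\ell$. Define
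$$h^f_\ell(a,b)=\mathsf{E}\big[f(Y_\ell)/3^\ell\big]_a^b.$$
At the top level,
$$h^f_L(2,\infty)\le\mathsf{E}|U_L-\mathsf{E}U_L|\le\sqrt{R/3^L}\le\beta/8.\tag{2}$$

For $\ell\ge1$, write $v=f(Y_\ell)/3^\ell$ and $v_c=f(Y^c_\ell)/3^\ell$, and define
$$\Delta^f_\ell(a,b)=\sum_{c=1}^3[v_c]_a^b-[v]_a^b.$$
Its expectation is $h^f_{\ell-1}(3a,3b)-h^f_\ell(a,b)$.

The three children have leaf averages that are independent copies of $U_{\ell-1}$. Let $u_\ell$ be the largest of these and $u'_\ell$ the second largest. If $f$ is a gauge, then
$$|\Delta^f_\ell(a,b)|\le\tfrac43\,u'_\ell\,\mathbf 1\{u_\ell>a\}.\tag{3}$$
Indeed, $v$ and all $v_c$ are at most $u_\ell$, so the left side vanishes when $u_\ell\le a$. Otherwise, number the children so that the first has the largest leaf average. The gauge inequalities give $|v-v_1|\le v_2+v_3$. The left side is therefore at most $2(v_2+v_3)\le4u'_\ell/3$.

LEMMA 4.3. *$\big|\mathsf{E}\sum_\ell D_\ell-\mu\big|\le\eta\mu+\beta/2$.*

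*Proof:* We have $\mathsf{E}D_0=h^\psi_0(0,6)$ and $\mathsf{E}D_\ell=h^\psi_{\ell-1}(6,3s)-h^\psi_\ell(6,s)$. Summing gives
$$\mathsf{E}\sum_\ell D_\ell=V(\psi)-h^\psi_L(6,s),\quad\text{where}\quad V(f)=h^f_0(0,3s)+\sum_{\ell=1}^{L-1}h^f_\ell(s,3s).\tag{4}$$
The functional $V$ is nondecreasing in $f$.

Now let $f\le2\phi$ be a gauge. A second telescoping sum gives
$$\sum_{\ell=1}^L\mathsf{E}\Delta^f_\ell(s,\infty)=\mathsf{E}f(X)-V(f)-h^f_L(s,\infty).$$
There are three choices for a child whose leaf average exceeds $s$. The other two averages are independent of it and have total mean at most $2$. Hence $\mathsf{E}[u'_\ell\mathbf 1\{u_\ell>s\}]\le6r_{\ell-1}(s)$. By (3) and Lemma 4.2, the left side above has absolute value at most $64/s=\beta/4$. With (2), this gives
$$|V(f)-\mathsf{E}f(X)|\le3\beta/8.$$

Apply this to the gauges $(1-\eta)\phi$ and $(1+\eta)\phi$. Since $\psi$ lies between them, monotonicity gives $|V(\psi)-\mu|\le\eta\mu+3\beta/8$. The lemma follows from (4) and (2). ∎

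LEMMA 4.4. *We have $|D_\ell|\le3s$ for all $\ell$, and $\sum_\ell\mathsf{E}D_\ell^2=O(\log s+\eta^2s)$.*

*Proof:* The first claim is immediate, and $D_0\le6$. Let $\ell\ge1$. Then $D_\ell=0$ unless $u_\ell>2$.

If $\psi$ were equal to $\phi$, we would have $D_\ell=\Delta^\phi_\ell(2,s)+[v]_2^6$. By (3) and the clipping, its absolute value would be at most $3\min(u'_\ell,s)+4$.

Replacing $\phi$ by $\psi$ changes each of the four clipped terms by at most $\eta\min(u_\ell,2s)$. This is because an argument $y\le2s$ moves by at most $\eta y$, while an argument above $2s$ stays above $s$. Thus
$$|D_\ell|\le\mathbf 1\{u_\ell>2\}\big(4+3\min(u'_\ell,s)+8\eta\min(u_\ell,s)\big).$$

Markov's inequality gives $r_\ell(t)\le1/t$. So for $t\ge2$, Lemma 4.2 gives
$$\sum_\ell\Pr[u_\ell>t]\le\frac{24}{t},\qquad\sum_\ell\Pr[u'_\ell>t]\le3\sum_\ell r_\ell(t)^2\le\frac{24}{t^2}.$$
In particular, $\sum_\ell\Pr[u_\ell>2]\le12$. Integrating these tails against $2t\,dt$ from $2$ to $s$ gives
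$$\sum_\ell\mathsf{E}\big[\mathbf 1\{u_\ell>2\}\min(u'_\ell,s)^2\big]\le48+48\ln s,$$
$$\sum_\ell\mathsf{E}\big[\mathbf 1\{u_\ell>2\}\min(u_\ell,s)^2\big]\le48+48s.$$
The second claim follows. ∎

*Proof of Theorem 4.1:* If $\mu=0$, then $\phi$ and $\psi$ vanish on every pool and Decode returns $0$. Suppose that $\mu>0$.

Let $Z$ be the set of powers of two in $[2\mu,\,15\cdot9^L\mu]$. It has at most $4L+4$ members. For each $z\in Z$, the $n(L+1)$ terms of $e(z)$ are independent. By Lemma 4.4, Bernstein's inequality and $s\beta=256$,
$$\Pr\big[|e(z)-\mathsf{E}e(z)|>\beta z/2\big]\le2\exp\Big(-\Omega\Big(\frac{n\beta^2}{\log s+\eta^2s}\Big)\Big).$$
By Lemma 4.3 and a union bound, with probability at least $1-\delta$,
$$|e(z)-\mu|\le\eta\mu+\beta z\qquad\text{for all }z\in Z.\tag{5}$$
Assume (5).

*The search starts in $Z$.* Take $z^*\in Z$ with $z^*<4\mu$. By (5), $e(z^*)\ge2\mu/5$. If the largest observed value $m$ were below $2\mu/5$, all terms with $\ell\ge1$ would vanish at this scale, giving $e(z^*)\le m<2\mu/5$. So $5m\ge2\mu$. Also $m\le\frac32\cdot3^LR\mu\le\frac32\cdot9^L\mu$. The initial scale is below $10m$, so it lies in $Z$.

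*The search stays in $Z$.* If $e(z)\le z/10$, then (5) gives $\mu/2\le z/10+z/40$. Hence $z/2\ge2\mu$. It follows that Decode returns in Step 3.

*The answer is accurate.* If $e(z)>z/10$, then (5) gives $3\mu/2>z/10-z/40$, so $z<20\mu$. Substituting this into (5) completes the proof. ∎

## 5. JOINS OF SEVERAL STREAMS

### 5.1 The Universal Estimator

A black box for $\phi$ is *$(\eta,\delta_0)$-accurate* if, on every fixed input, its relative error is at most $\eta$ with probability at least $1-\delta_0$ over its seed. We use the same seed for all runs, drawn independently of the lists. The output is then a random function $\psi_0$ on $\Omega^k$.

Draw an independent list for each stream, and run the black box on all $W^k$ combinations of their members. Then decode one stream at a time. For $j=1,\dots,k$, use the $j$th list to compute
$$\psi_j(y_{j+1},\dots,y_k)=\mathrm{Decode}\big(\psi_{j-1}(\,\cdot\,,y_{j+1},\dots,y_k)\big).$$
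The output is the number $\psi_k$.

THEOREM 5.1. *Let $\phi$ be a gauge of range $R$ on $k$ independent streams. Let $0<\epsilon\le1/6$, $0\le\eta\le1/3$ and $0<\delta<1/2$. There is a list size*
$$W=k^4\epsilon^{-2}\,(1+\eta^2/\epsilon)\,\log R\cdot\log^{O(1)}\Big(\frac{k\log R}{\epsilon\delta}\Big)$$
*with the following property. If the black box is $(\eta,\delta/(W+1)^k)$-accurate, then*
$$\Pr\big[\,|\psi_k-\mu|\le(\eta+\epsilon)\mu\,\big]\ge1-\delta.$$
*The lists depend on $\phi$ only through the mode and the bound $R$. Decoding takes $O(LW^k)$ operations.*

*Proof:* Set $\beta=\epsilon/(20k)$, $\eta_j=\eta+j\epsilon/k\le1/2$ and $\delta_0=\delta/(W+1)^k$. Choose $n$ to satisfy Theorem 4.1 with error $\eta+\epsilon$ and failure probability $\delta_0$. We have
$$\frac{(\eta+\epsilon)^2}{\beta}=O\big(k(1+\eta^2/\epsilon)\big),\qquad\log\frac L{\delta_0}=O\Big(k\log W+\log\frac1\delta\Big).$$
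Since $L=O(\log(Rk/\epsilon))$, such a choice exists with $W=n(4L+1)$ as stated.

Define
$$\phi_j(y_{j+1},\dots,y_k)=\mathsf{E}[\phi(X_1,\dots,X_j,y_{j+1},\dots,y_k)].$$
The inequalities of Definition 2.1 are preserved by averaging. So $\phi_j$ is a gauge of range $R$ in each remaining argument. By independence, $\phi_j$ is the expectation of $\phi_{j-1}$ over $X_j$, and $\phi_k=\mu$.

We claim that, for every fixed $\mathbf y=(y_{j+1},\dots,y_k)$,
$$\Pr\big[|\psi_j(\mathbf y)-\phi_j(\mathbf y)|>\eta_j\phi_j(\mathbf y)\big]\le(W+1)^j\delta_0.$$
For $j=0$ this is the accuracy of the black box.

Let $j\ge1$, and condition on the seed and the first $j-1$ lists. This fixes $\psi_{j-1}(\cdot,\mathbf y)$ as a function on all of $\Omega$. Call a point *bad* if this function differs there from $\phi_{j-1}(\cdot,\mathbf y)$ by relative error more than $\eta_{j-1}$. Let $\psi^*$ equal $\phi_{j-1}(\cdot,\mathbf y)$ at bad points and $\psi_{j-1}(\cdot,\mathbf y)$ elsewhere.

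The $j$th list is independent of $\psi^*$. By Theorem 4.1, decoding $\psi^*$ gives relative error at most $\eta_{j-1}+20\beta=\eta_j$, except with probability $\delta_0$. The actual decoding gives the same answer unless the $j$th list contains a bad point.

To bound that event, condition instead on the $j$th list. By induction, each of its $W$ members is bad with probability at most $(W+1)^{j-1}\delta_0$. The total failure probability is at most $\delta_0+W(W+1)^{j-1}\delta_0\le(W+1)^j\delta_0$. This proves the claim, and $j=k$ gives the error bound.

Decode is called $O(W^{k-1})$ times, and each call takes $O(LW)$ operations. ∎

The median of $O(\log(1/\delta_0))$ runs turns success probability $2/3$ into the accuracy required above. Together with Lemma 2.2 and Section 3.1, this gives the following.

COROLLARY 5.2. *Let the streams follow the models of Section 2, let them and $\phi$ satisfy Lemma 2.2, and let $\epsilon\le1/6$. Suppose that a one-pass algorithm evaluates $\phi$ on ordinary streams to relative error $\epsilon$ with probability $2/3$. In signed mode, it must accept integer multiplicities of magnitude up to $3^L$.*

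*Then $\mu$ can be estimated in one pass, to relative error $2\epsilon$ with probability $1-\delta$, using $\tilde O(kW^k)$ parallel runs, where*
$$W=\tilde O\big(k^4\epsilon^{-2}\log(N/\gamma)\big).$$
*If the algorithm works from separate sketches of its $k$ arguments, only $\tilde O(k^2W)$ sketches need be stored. Markovian streams need $O(kWw)$ further counters.* ∎

### 5.2 Applications

In these examples the failure probability is constant.

**Count Distinct on Correlated Streams.** Use any $F_0$ sketch [3] as the black box. This estimates $\mathsf{E}[F_0]$ to relative error on a Markovian stream in space $w\cdot\mathrm{poly}(\epsilon^{-1},\log(NM/\gamma))$. The corresponding sketch of [7] relies on independence. The marginals of a Markovian stream can be very small. If so, any known bound $\mathsf{E}[F_0]\ge\mu_0>0$ lets us use $R=\max(3,M/\mu_0)$ instead.

**Distances Between Streams.** Let $f$ and $f'$ be the frequency vectors of two independent streams that satisfy Lemma 2.2(b). Stable sketches [12] give $\mathsf{E}\|f-f'\|_1$ and $\mathsf{E}\|f-f'\|_2$ to relative error, in space $\mathrm{poly}(\epsilon^{-1},\log(NM/\gamma))$. This holds even if the two streams agree in almost every world.

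**Aggregates and Error Bars over Joins.** In Example 2.4, the vector $J$ is obtained from the stored streams by $k$ sparse matrix–vector products. The same computation on the marginals gives $\mathsf{E}J$. So for fixed $k$, under the respective hypotheses of Lemma 2.2, both $\mathsf{E}\|J\|_\infty$ and $\mathsf{E}\|J-\mathsf{E}J\|_\infty$ can be estimated to relative error in time $N\cdot(\epsilon^{-1}\log(N/\gamma))^{O(k)}$. The join itself can have $N^{\lceil k/2\rceil}$ results.

## 6. HIGHER MOMENTS

Let $g\ge0$ be nondecreasing and concave on $[0,\infty)$. Then $g$ is subadditive, and $g(\theta t)\ge\theta g(t)$ for $0\le\theta\le1$. It follows that applying $g$ preserves the gauge property, the range and relative errors. The evaluations of Theorem 5.1 therefore also estimate $\mathsf{E}[g(\phi)]$, for any fixed such $g$. This covers all moments of order $0<q\le1$.

Moments of order above one need more information, as Lemma 7.2 will show. For a single tuple-independent stream, the values of single tuples are enough. We force one tuple to be present, as in [16], and control the rest by the argument of Hoffmann-Jørgensen [11].

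THEOREM 6.1. *Fix $q\ge1$. Let $\phi\ge0$ be monotone and subadditive on one tuple-independent stream. Suppose that $\phi(\{i\})$ can be computed on arrival, and that its nonzero values lie in at most $B$ intervals $(2^{j-1},2^j]$. Suppose also that $\phi$ has a streaming algorithm that accepts any arrival order.*

*Then $\mathsf{E}[\phi^q]$ can be estimated in one pass, to relative error $\epsilon$ with probability $2/3$. This takes $O_q(\epsilon^{-2})$ runs of that algorithm and $O_q(B\epsilon^{-2})$ further words. Each run must be $(c\epsilon,c\epsilon^2)$-accurate, for a constant $c>0$ that depends on $q$.*

*Proof:* Let $\nu=\mathsf{E}[\phi^q]$. We may assume that $\nu>0$. Round each nonzero $\phi(\{i\})$ up to a power of two $v_i$, and set $v_i=0$ otherwise. Let $\tau\ge0$ be least such that $\sum_{v_i>\tau}p_i\le1$. Call $i$ *heavy* if $v_i>\tau$, and *light* otherwise. For a world with heavy part $H$, put $Q=\sum_{i\in H}v_i^q$, and let $\bar Q=\mathsf{E}Q$.

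*The estimator.* Sample a world. With probability $1/2$, force one heavy tuple to be present, choosing $i$ with probability $p_iv_i^q/\bar Q$. The resulting distribution has density $(1+Q/\bar Q)/2$ with respect to the original. So $2\phi^q/(1+Q/\bar Q)$ is an unbiased estimate of $\nu$. If no tuple is heavy, use $\phi^q$ on the sampled world.

*One pass suffices.* For each value of $v_i$, we keep the total probability, the number of tuples present in the sampled world, and a $p_i$-weighted reservoir sample. We also record whether that sample is already present. At the end we find $\tau$, choose the forced tuple, and append it if necessary.

*The second moment.* Expectations below are under the original distribution, and constants depend on $q$. If a set of tuples has total probability $\sigma$, one of them is present with probability at least $(1-1/e)\min(\sigma,1)$. Applying this to $\{i:v_i\ge\tau\}$ when $\tau>0$ gives $\tau^q=O(\nu)$. Applying it to the heavy tuples above each threshold, and integrating, gives $\bar Q=O(\mathsf{E}\max_{i\in H}v_i^q)=O(\nu)$.

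Cut the present light tuples into consecutive segments, ending a segment when its value first exceeds $t=2\mathsf{E}\phi$. Each segment has value at most $t+\tau$. Given the past, each is completed with probability at most $1/2$, by monotonicity and Markov's inequality. So the value of the light part has $2q$th moment $O((t+\tau)^{2q})=O(\nu^2)$.

The heavy part adds at most $\sum_{i\in H}v_i$ to $\phi$, and $(\sum_{i\in H}v_i)^q\le|H|^qQ$. Its contribution to the second moment is therefore at most a constant times
$$\bar Q\,\mathsf{E}[|H|^{2q}Q]\le\bar Q^2\,\mathsf{E}[(1+|H|)^{2q}]=O(\nu^2).$$
Here we used that $|H|$ is a sum of independent indicators with mean at most one.

The average of $O(\epsilon^{-2})$ estimates is thus accurate, by Chebyshev's inequality. All weights are positive, so the errors of the runs add relative error $O(qc\epsilon)$. A union bound covers their failures. ∎

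Taking $\phi=\|f\|_p$, with $B=1$, covers every fixed raw moment of $F_p$ for $p\ge1$. With the algorithm of [13], it gives $\mathsf{E}[F_3]$ in space $M^{1/3}\mathrm{poly}(\epsilon^{-1},\log(NM))$. The bound in [7] grows as $M^{2/3}$ and assumes $\mathsf{E}[F_1]\ge M$.

## 7. LOWER BOUNDS

A *black-box method* knows the streams, but learns about $\phi$ only by evaluating it on sets of its choice. It is *non-adaptive* if it chooses all these sets before seeing any value, as ours does.

**The Number of Pools.** The following bound comes from group testing, where an $\Omega(\log N)$ bound is known for constant error [6]. We give a direct proof that includes the dependence on $\epsilon$.

THEOREM 7.1. *Let $N$ be large and $N^{-1/8}\le\epsilon\le1/10$. Consider $N$ independent tuples of probability $N^{-2}$. Suppose that a non-adaptive method makes $m$ exact evaluations, and estimates $\mathsf{E}\phi$ to relative error $\epsilon$ with probability $2/3$ for every monotone subadditive $\phi\ge0$. Then*
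$$m\log\log(100m)=\Omega(\epsilon^{-2}\log N).$$

*Proof:* Let $\phi(A)$ indicate whether $A$ meets a hidden set $H$. Then $\mathsf{E}\phi=(1\pm1/N)|H|/N^2$. Put each position in $H$ independently, with probability either $\theta=2^{-\ell}$ or $\theta'=(1+8\epsilon)\theta$, where $2\le\ell\le\frac12\log_2N$.

By Chebyshev's inequality, $|H|$ is within relative error $\epsilon/10$ of its mean with probability $1-o(1)$. So for every $\ell$, the method distinguishes $\theta$ from $\theta'$ with advantage $1/3-o(1)$. By averaging, we can fix its sets $A_1,\dots,A_m$ so that the total variation distance $d_\ell$ between the two answer distributions has average at least $1/4$ over $\ell$.

Call $A_i$ *large* if $\theta|A_i|>\ln(100m)$. Under either density, all large sets meet $H$ with probability at least $99/100$. Process the other sets in turn. In each, reveal unseen positions until a member of $H$ is known or the set is exhausted. Under $\theta$, this reveals at most $\min(|A_i|,1/\theta)$ new positions in expectation.

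Each revealed position contributes Kullback–Leibler divergence at most $(\theta'-\theta)^2/(\theta'(1-\theta'))\le128\epsilon^2\theta$. The chain rule and Pinsker's inequality give
$$d_\ell\le\frac1{50}+8\epsilon\Big(\sum_{A_i\text{ not large}}\min(\theta|A_i|,1)\Big)^{1/2}.$$
Summed over all $\ell$, one set contributes at most $3+\log_2\ln(100m)$ to the inner sum. There are $\Theta(\log N)$ values of $\ell$. Averaging over them and applying Jensen's inequality proves the theorem. ∎

**The Number of Combinations.** The exponent of $\log N$ in $W^k$ cannot be lowered by more than three. Theorem 2 of [8] concerns tests that ask whether $k$ disjoint vertex sets contain an edge with one vertex in each. It shows that counting the edges of a $k$-uniform hypergraph on $N$ vertices, to relative error $1/2$ with probability $9/10$, needs $\Omega_k((\log N/\log\log N)^{k-3})$ such tests.

To apply it, split the vertices at random into $k$ streams, give each vertex probability $N^{-2}$, and let $\phi$ be the test. Then $N^{2k}\mu$ is within relative error $1/N$ of the number of edges that meet all $k$ streams. These form an expected $k!/k^k$ fraction of all edges. So $O_k(1)$ estimates of $\mu$ suffice to count the edges.

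**Beyond the First Moment.** Two short arguments show where the main theorem stops.

LEMMA 7.2. *Fix $q>1$. Estimating $\mathsf{E}[\phi^q]$ to relative error $1/2$ with probability $2/3$, for all monotone subadditive $\phi$, needs $\Omega_q(N^{1-1/q})$ evaluations. This holds even for adaptive methods, on $N$ independent tuples of probability $1/N$.*

*Proof:* We have $\mathsf{E}|X|^q\le c_q$ for a constant $c_q$. Let $T=(4c_qN)^{1/q}$, and let $i$ be a uniformly random position. The functions $|A|$ and $\max(|A|,\,T\cdot\mathbf 1\{i\in A\})$ are both monotone and subadditive. Their $q$th moments differ by a factor of at least four. They differ on $A$ only if $i\in A$ and $|A|<T$. So $m$ evaluations detect a difference with probability at most $mT/N$. ∎

LEMMA 7.3. *On tuple-independent streams, every one-pass algorithm that estimates $\mathsf{Var}[F_0]$ or $\mathsf{Var}[F_2]$ to relative error $1/2$, with probability $2/3$, uses $\Omega(M)$ bits.*

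*Proof:* Present the members of a set $A\subseteq[M]$ with probability one, followed by a value $t$ with probability $1/2$. If $t\in A$, the two variances are $0$ and $9/4$. Otherwise both are $1/4$. Either estimate solves the INDEX problem, whose one-way randomized communication complexity is $\Omega(M)$ [17]. ∎

The additive errors in the variance estimators of [7] therefore cannot be made relative in sublinear space. We have not determined the best dependence of $W$ on $k$, or the best dependence of the total number of evaluations on $\epsilon$ when $k\ge2$.
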